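# The Exact Sample Size Threshold and the Maximin Power for Testing Independence of Normal Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider testing the independence of $k$ sub-vectors, of lengths $q_1,\dots,q_k$, of a $p$-variate normal vector from a sample of size $n$. Hu and Qi (2022) showed that, for $p<n$ and $p\to\infty$, the likelihood ratio statistic is asymptotically normal exactly when $n-q_{\max}\to\infty$. We ask how far the restrictions on the dimensions can be relaxed by an arbitrary, possibly randomized, test. Power is measured in the worst case over nonsingular linear transformations of the sub-vectors. For every $k$ and every $n\ge3$ we give a necessary and sufficient condition for some test to have power above its level. For two sub-vectors it reads $\operatorname{rank}\Sigma_{12}>(q_1-n+2)_++(q_2-n+2)_+$. For two sub-vectors and alternatives with $r$ equal nonzero canonical correlations bounded away from one, we find the minimax separation rate for all $n,q_1,q_2,r$. When $q_1,q_2,r$ are proportional to $n$ and the squared correlations are of order $1/n$, we obtain the exact limit of the maximin power. Finally, for $p<n$ and any $k$, the condition $n-q_{\max}\to\infty$ is necessary and sufficient for a uniformly consistent test to exist against a fixed amount of dependence per coordinate outside the largest sub-vector.

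## 1 Introduction

The classical test for the independence of several normal vectors is Wilks' likelihood ratio test (LRT). One of its attractions is that it needs no knowledge of the covariance matrices of the individual vectors. Neither its level nor its power changes when each vector undergoes a nonsingular linear transformation. In fixed dimension it is calibrated by a chi-square distribution.

When the dimension grows with the sample size, other calibrations are needed. Normal approximations were obtained by Jiang and Yang [13], Qi et al. [22], Dette and Dörnemann [7] and Dörnemann [8]. Hu and Qi [11] proved that, for $p<n$, a normal limit holds if and only if $p\to\infty$ and $n-q_{\max}\to\infty$, where $q_{\max}$ is the length of the longest sub-vector. Trace statistics with the same invariance were studied by Jiang et al. [12], Bao et al. [2] and Bodnar et al. [4]. They need sub-vectors shorter than the sample. Tests that allow longer sub-vectors, such as that of Li et al. [16], come with assumptions on the spectrum of the covariance matrix.

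Less is known about what no test can do. In fixed dimension, Giri and Kiefer [9] and Schwartz [24] proved local minimax properties of classical tests. An example of Stein shows that invariance under the full linear group can cost maximin power; see [15, Chapter 8]. In high dimension, Ramdas et al. [23] showed for $p=O(n)$ that the squared Frobenius norm of $\Sigma_{12}$ must be at least of order $\sqrt{q_1q_2}/n$. Their construction has identity marginal covariances, so it does not reflect the size of $n-q_{\max}$. Johnstone and Onatski [14] found the power envelope of eigenvalue-based tests against one nonzero canonical correlation. Impossibility results caused by an unknown covariance matrix were proved for related problems by Hoff [10] and by Verzelen and Gassiat [26].

In this paper we allow all tests, and we ask for the guarantee that the LRT provides: power that holds whatever linear transformations are applied to the sub-vectors. Our aim is to find lower bounds on the error of such tests, together with tests that attain them.

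When $p<n$, the condition $n-q_{\max}\to\infty$ turns out to belong to the testing problem and not only to the LRT. The restriction $p<n$, on the other hand, can be relaxed by an exactly computable amount. Take two sub-vectors of length $q$ with nonsingular $\Sigma_{12}$. The LRT needs $n>2q$, and a nontrivial invariant test needs $n>q+1$. The true threshold is $n>q/2+2$.

Section 2 states the results. Section 3 compares the LRT, the invariant tests and the best tests in three examples. Section 4 contains some lemmas, and Section 5 contains the proofs of the theorems.

## 2 Main results

Let $n\ge3$ observations be drawn independently from $N_p(\mu,\Sigma)$. Here $\Sigma=(\Sigma_{ij})_{1\le i,j\le k}$ is positive definite, $\Sigma_{ij}$ is $q_i\times q_j$, $k\ge 2$ and $p=\sum_i q_i$. We do not assume $p<n$. The null hypothesis is
$$H_0:\ \Sigma_{ij}=0\quad\text{for all } i\ne j. \tag{2.1}$$

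Fix $\alpha\in(0,1)$. A test is a measurable function $\phi$ of the sample with values in $[0,1]$. It has level $\alpha$ if $E\phi\le\alpha$ throughout $H_0$. For a set $\Theta$ of covariance matrices, the maximin power is
$$\beta(\Theta)=\sup_{\phi\text{ of level }\alpha}\ \inf_{\mu\in\mathbb R^p,\ \Sigma\in\Theta}E_{\mu,\Sigma}\,\phi .$$
The constant test shows that $\beta(\Theta)\ge\alpha$.

The *orbit* $[\Sigma]$ is the set of matrices $B\Sigma B'$ with $B=\operatorname{diag}(B_1,\dots,B_k)$ nonsingular and $B_i$ of order $q_i$. A test is *invariant* if it is unchanged by translations and by all such $B$. We write $\beta_{\rm inv}(\Theta)$ for the maximin power among invariant tests. Throughout,
$$N=n-1,\qquad m_i=\min(q_i,\,n-2),\qquad q_{\max}=\max_iq_i,$$
and $C_\alpha$ denotes a constant depending only on $\alpha$.

**Theorem 2.1.** *We have $\beta([\Sigma])=\alpha$ if and only if there are $m_i\times q_i$ matrices $B_i$ of rank $m_i$ such that*
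$$B_i\Sigma_{ij}B_j'=0\quad\text{for all } i\ne j. \tag{2.2}$$
*In particular, for $k=2$, we have $\beta([\Sigma])>\alpha$ if and only if*
$$\operatorname{rank}\Sigma_{12}>(q_1-n+2)_++(q_2-n+2)_+ . \tag{2.3}$$

**Remark 1.** For $k=2$ and $q_{\max}\ge n-1$, every invariant test has power equal to its size. Such a test depends only on the row spaces of the two centered data matrices. One of these is the whole space of centered vectors, and the other is uniformly distributed whatever $\Sigma$ is. Condition (2.3) can nevertheless hold.

Next we ask how strong the dependence must be. Let $k=2$, $1\le r\le\min(q_1,q_2)$ and $0<\rho<1$. Let $\Theta(r,\rho)$ be the orbit on which $r$ canonical correlations equal $\rho$ and the others vanish. Let $\Theta^+(r,\rho)$ be the larger set on which at least $r$ canonical correlations are at least $\rho$. Put
$$s=r-(q_1-m_1)-(q_2-m_2).$$
Note that $s\le\min(m_1,m_2)$. If $s\le0$, both sets have maximin power $\alpha$ by Theorem 2.1.

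**Theorem 2.2.** *Let $k=2$ and $s\ge1$, and define*
$$\rho_*^2=\frac1s\sqrt{\frac{m_1m_2}{(N-m_1+s)(N-m_2+s)}} . \tag{2.4}$$
*Then*
$$1-C_\alpha\frac{\rho_*^2}{\rho^2}\ \le\ \beta\big(\Theta^+(r,\rho)\big)\ \le\ \beta\big(\Theta(r,\rho)\big)\ \le\ \alpha+\frac{102}{\sqrt{1-\rho^2}}\,\frac{\rho^2}{\rho_*^2}. \tag{2.5}$$
*The first inequality is achieved by Pillai's trace test applied to the first $m_i-\lfloor s/3\rfloor$ coordinates of the $i$-th sub-vector, $i=1,2$.*

**Remark 2.** For $\rho$ bounded away from one, (2.5) identifies $\rho_*^2$ as the minimax separation rate. Uniformly consistent tests exist for every fixed $\rho$ if and only if $\rho_*\to0$.

If $q_{\max}\le n/2$, then $r\rho_*^2$ has the order $\sqrt{q_1q_2}/n$ found in [23]. If $q_{\max}/n\to1$ and $r=o(n)$, it exceeds that order by an unbounded factor. For $r=1$ we get $\rho_*^4=q_1q_2/\{(n-q_1)(n-q_2)\}$, which agrees with the outlier threshold of Bao et al. [3].

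In the proportional regime the constants can be found as well. Let $\Phi$ be the standard normal distribution function, let $z_\alpha=\Phi^{-1}(1-\alpha)$, and put $w(x)=(1-x)_+^2$.

**Theorem 2.3.** *Let $k=2$ and assume that, as $n\to\infty$,*
$$q_i/n\to c_i\in(0,\infty),\qquad r/n\to\gamma>0,\qquad n\rho^2\to\theta\in(0,\infty).$$
*Let $\mathcal V_\gamma$ be the set of measurable functions $v\ge0$ on $[0,c_1]\times[0,c_2]$ with integral $\gamma$ whose two marginal densities are at most $1$. Define*
$$\sigma_*^2=\frac{\theta^2}{2}\inf_{v\in\mathcal V_\gamma}\iint v(x,y)^2w(x)w(y)\,dx\,dy,\qquad \sigma_0^2=\frac{\theta^2\gamma^2(1-c_1)_+(1-c_2)_+}{2c_1c_2}. \tag{2.6}$$
*Then*
$$\beta\big(\Theta(r,\rho)\big)\to\Phi(\sigma_*-z_\alpha),\qquad \beta_{\rm inv}\big(\Theta(r,\rho)\big)\to\Phi(\sigma_0-z_\alpha). \tag{2.7}$$
*If $\max(c_1,c_2)<1$, then $\sigma_*=\sigma_0$ if and only if $\gamma\le\min_i c_i(1-c_i)$. If $\max(c_1,c_2)\ge1$, then $\sigma_0=0$, while $\sigma_*>0$ if and only if $\gamma>(c_1-1)_++(c_2-1)_+$.*

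**Remark 3.** The first limit in (2.7) is approached by finite linear combinations of Pillai traces of nested sets of coordinates. The coefficients depend on $c_1,c_2,\gamma$, just as the test in Theorem 2.2 depends on $r$. We do not study adaptation to an unknown rank.

We now return to the setting of [11], where $p<n$ and $k$ is arbitrary. Let $\mathbf A=(\mathbf A_{ij})$ be the centered matrix of sums of squares and products. The LRT rejects for small values of $W_n=|\mathbf A|/\prod_i|\mathbf A_{ii}|$. For $\delta>0$ put
$$\mathcal D(\Sigma)=-\log\frac{|\Sigma|}{\prod_i|\Sigma_{ii}|},\qquad \Theta_\delta=\{\Sigma:\mathcal D(\Sigma)\ge\delta(p-q_{\max})\}.$$

**Theorem 2.4.** *Let $p<n$, where $k$ and the $q_i$ may depend on $n$, and fix $\delta>0$. Then $\beta(\Theta_\delta)\to1$ as $n\to\infty$ if and only if $n-q_{\max}\to\infty$. The LRT of size $\alpha$ has power at least $1-C_\alpha/\{\delta^2(n-q_{\max})\}$ on $\Theta_\delta$.*

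## 3 Comparison of tests

**Case a.** Let $k=2$ and $q_1=q_2=r=q$. By (2.3), power above $\alpha$ is possible exactly when $q<2n-4$. At the sample size $n=101$ used in [11], the largest admissible dimensions are as follows.

| Tests | Largest $q$ |
|---|---|
| LRT | 50 |
| Invariant tests | 99 |
| All tests | 197 |

Formula (2.4) gives $\rho_*^2=1/(n-1)$ for $q\le n-2$, and
$$\rho_*^2=\frac{n-2}{(2n-4-q)(2n-3-q)}\qquad\text{for } n-2\le q<2n-4 .$$
Thus the rate $1/n$ persists for $q\le(2-\varepsilon)n$. Consistency for every fixed $\rho$ is possible if and only if $(2n-q)/\sqrt n\to\infty$.

**Case b.** Let all $k$ sub-vectors have length $q$, with $\Sigma_{ii}=\mathbf I$ and $\Sigma_{ij}=\rho\mathbf I$ for $i\neq j$. Condition (2.2) asks for $k$ mutually orthogonal subspaces of $\mathbb R^q$, each of dimension $\min(q,n-2)$. Hence $\beta([\Sigma])>\alpha$ if and only if $n>q/k+2$. The LRT needs $n>kq$.

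**Case c.** In Theorem 2.3 let $c_1=c_2=\gamma=c\le1/2$. Every member of $\mathcal V_\gamma$ then has both marginals equal to $1$. The function
$$v(x,y)=\frac{1-c}{c}\cdot\frac{w(x)+w(y)-(1-c)}{w(x)w(y)}$$
is nonnegative and has these marginals. The product $v(x,y)w(x)w(y)$ is a function of $x$ plus a function of $y$, so it is orthogonal to the difference of any two members of $\mathcal V_\gamma$. Therefore $v$ is the minimizer, and integration gives
$$\frac{\sigma_*^2}{\sigma_0^2}=1+\frac{2c^2}{3(1-c)} .$$
For $c=1/2$, $\theta=6$ and $\alpha=0.05$, the two limits in (2.7) are about $0.79$ and $0.68$.

## 4 Some lemmas

We write $\langle A,B\rangle=\operatorname{tr}(AB')$, $\|A\|$ for the Frobenius norm and $\|A\|_{op}$ for the operator norm. For a projection $P$, put $P^\perp=\mathbf I-P$. The letter $C$ denotes positive constants. They are absolute, except in Lemmas 4.7 and 4.8, where they are only independent of $n$.

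The Helmert transformation removes the mean. It leaves matrices $X_i$ of size $q_i\times N$ whose stacked columns are independent $N_p(0,\Sigma)$ vectors. A *flag test* is a function of the subspaces of $\mathbb R^N$ spanned by the first $a$ rows of $X_i$, for $1\le a\le m_i$ and $1\le i\le k$.

For two sub-vectors we write $X,Y$ for the matrices and $x_a',y_b'$ for their rows. Let $P_a$ and $Q_b$ be the projections onto the spans of $x_1,\dots,x_a$ and $y_1,\dots,y_b$. Then $V_{ab}=\operatorname{tr}(P_aQ_b)$ is Pillai's trace for these coordinates. We write $\mathbb P_R$ for the law of $(X,Y)$ when $\Sigma_{11}=\mathbf I$, $\Sigma_{22}=\mathbf I$ and $\Sigma_{12}=R$.

The first lemma is the classical reduction by the triangular group, as used in [9].

**Lemma 4.1.** *If $\Theta$ is a union of orbits, the supremum defining $\beta(\Theta)$ may be restricted to flag tests.*

*Proof.* Consider the group generated by the translations and by the block diagonal matrices with nonsingular lower triangular blocks. It is solvable, hence amenable, and it preserves both hypotheses in our dominated model. By the Hunt–Stein theorem ([15, Theorems 8.5.1 and 6.5.1]; see also [5]), any level $\alpha$ test can be replaced by one that is invariant under this group, without lowering its minimum power.

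Almost surely the first $\min(q_i,N)$ rows of $X_i$ are linearly independent. Two such matrices differ by a nonsingular lower triangular left factor exactly when their first $a$ rows have the same span for every $a$. For $a\ge N$ this span is $\mathbb R^N$, so only $a\le m_i$ matters. $\square$

The next lemma collects standard facts about Haar measure. Part (d) is a version of an argument of Meckes [18].

**Lemma 4.2.**

(a) *Let $O$ be Haar distributed on $O(g)$ and let $G$ be a $g\times g$ standard normal matrix. Then $Ef(O)\le Ef(\sqrt{3/g}\,G)$ for every convex $f$.*

(b) *Let $O$ be Haar distributed on $O(g)$ with $g\ge2$, or on $SO(g)$ with $g\ge3$. For symmetric traceless matrices, $E\langle A,OBO'\rangle=0$ and*
$$E\langle A_1,OB_1O'\rangle\langle A_2,OB_2O'\rangle=\frac{2\langle A_1,A_2\rangle\langle B_1,B_2\rangle}{(g-1)(g+2)}.$$

(c) *On $SO(g)$ with $g\ge3$, and on products of such groups of orders at least $g$, a function $f$ with Lipschitz constant $\ell$ in the Frobenius metric satisfies $\operatorname{Var}f\le C\ell^2/g$ and $Ee^{f-Ef}\le e^{C\ell^2/g}$.*

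(d) *On $SO(g)$ with $g\ge3$, let $f(O)=\operatorname{tr}(AO')$, or let $f(O)=\sum_l\langle A_l,OB_lO'\rangle$ with symmetric traceless $A_l,B_l$. Then $|\nabla f|^2$ equals, respectively,*
$$\tfrac12\{\|A\|^2-\operatorname{tr}(AO'AO')\}\qquad\text{or}\qquad\Big\|\sum_l(A_lOB_lO'-OB_lO'A_l)\Big\|^2 .$$
*If $|\nabla f|^2$ has Lipschitz constant $\ell$, then $|Ee^{\mathrm if}-e^{-\operatorname{Var}f/2}|\le C\ell g^{-3/2}$.*

*Proof.* (a) In the polar decomposition $G=O|G|$ the factors are independent, and $E|G|=\kappa\mathbf I$ for some $\kappa$. We have $E\operatorname{tr}|G|^2=g^2$ and $E\operatorname{tr}|G|^4=g^2(2g+1)$, so Hölder's inequality gives $\kappa\ge\sqrt{g/3}$. By Jensen's inequality, $Ef(O)\le Ef(G/\kappa)$. Finally, $t\mapsto Ef(tG)$ is even and convex, hence nondecreasing for $t\geq0$.

(b) This is Schur orthogonality on the space of symmetric traceless matrices, which has dimension $(g-1)(g+2)/2$.

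(c) Both bounds follow from the logarithmic Sobolev inequality [19, Theorem 5.16] and tensorization.

(d) Differentiate along $e^{t\Omega}O$, with $\Omega$ running through an orthonormal basis of the skew-symmetric matrices. This gives the stated gradients. It also shows that $f$ is an eigenfunction of the Laplacian with eigenvalue $-\lambda$, where $\lambda=(g-1)/2$ or $\lambda=g$, respectively.

Let $\varphi(t)=Ee^{\mathrm itf}$. Integration by parts gives $E|\nabla f|^2=\lambda\operatorname{Var}f$ and $\varphi'(t)=-(t/\lambda)E(|\nabla f|^2e^{\mathrm itf})$. Hence, by (c),
$$|\varphi'(t)+t\varphi(t)\operatorname{Var}f|\le C|t|\ell g^{-3/2}.$$
Solving this differential inequality on $[0,1]$ gives the claim. $\square$

Under independence, part (b) gives, for $a,b\le N-1$,
$$EV_{ab}=\frac{ab}N,\qquad \operatorname{Var}V_{ab}\le2\sigma_{ab}^2,\qquad\text{where }\ \sigma_{ab}^2=\frac{ab(N-a)(N-b)}{N^4}. \tag{4.1}$$

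**Lemma 4.3.** *Let $f_R$ be the joint normal density of two standard normal vectors with cross-covariance matrix $R$. If $\|R\|_{op}<1$ and $\|\tilde R\|_{op}<1$, then $\int f_Rf_{\tilde R}/f_0=|\mathbf I-R\tilde R'|^{-1}$.*

*Proof.* The two covariance matrices $\Sigma,\tilde\Sigma$ are smaller than $2\mathbf I$, so the Gaussian integral converges. It equals $|\mathbf I-(\Sigma-\mathbf I)(\tilde\Sigma-\mathbf I)|^{-1/2}$, and $(\Sigma-\mathbf I)(\tilde\Sigma-\mathbf I)=\operatorname{diag}(R\tilde R',R'\tilde R)$. $\square$

In the next three lemmas, $a,b\le N-1$, and $\rho_1\ge\rho_2\ge\cdots$ are the population canonical correlations between the first $a$ and the first $b$ coordinates of the two sub-vectors. We allow $a+b>N$.

By symmetry and invariance we may assume that $b\le a$ and that the rows are in canonical form. This means that all rows are standard normal, $\operatorname{Cov}(x_j,y_j)=\rho_j\mathbf I$, and there is no other dependence.

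**Lemma 4.4.** *We have*
$$EV_{ab}-\frac{ab}N\ \ge\ \frac{(N-a)(N-b)}{3N^2}\sum_j\rho_j^2 .$$

*Proof.* Put $T_j=\operatorname{tr}(P_j^\perp Q_j^\perp)$. Fix $j<b$, condition on the first $j$ pairs of rows, and write $d=N-j\ge2$ and $\rho=\rho_{j+1}$. Let $u$ and $\tilde u$ be the unit vectors along $P_j^\perp x_{j+1}$ and $Q_j^\perp y_{j+1}$. Then
$$T_{j+1}=T_j-u'Q_j^\perp u-\tilde u'P_j^\perp\tilde u+(u'\tilde u)^2 .$$
Each of the two subtracted terms has conditional mean $T_j/d$.

Choose orthonormal bases $(e_i)$ and $(\tilde e_i)$ of the ranges of $P_j^\perp$ and $Q_j^\perp$ with $e_i'\tilde e_l=\lambda_i\delta_{il}$ and $\lambda_i\ge0$. Then $T_j=\sum_i\lambda_i^2$. The coordinate vectors $\xi,\eta\in\mathbb R^d$ of the two projected rows are standard normal, with $E\xi_i\eta_l=\rho\lambda_i\delta_{il}$.

Let $f_{il}(\xi)=\xi_i\xi_l/|\xi|^2$, and let $\hat f_{il}(\kappa)$, $\kappa\in\mathbb N_0^d$, be its coefficients in the orthonormal Hermite basis. Mehler's formula gives
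$$E(u'\tilde u)^2=\sum_{i,l}\lambda_i\lambda_l\,Ef_{il}(\xi)f_{il}(\eta)=\sum_{i,l}\lambda_i\lambda_l\sum_\kappa\hat f_{il}(\kappa)^2\prod_t(\rho\lambda_t)^{\kappa_t}.$$
All terms are nonnegative, and we keep three kinds:

- The constant coefficient of $f_{ii}$ is $1/d$.
- For $i\ne l$, the coefficient of $\xi_i\xi_l$ in $f_{il}$ is $1/(d+2)$.
- The coefficient of $(\xi_i^2-1)/\sqrt2$ in $f_{ii}$ is $\sqrt2(d-1)/\{d(d+2)\}$. Its square is at least $1/\{2(d+2)^2\}$.

These give
$$E(u'\tilde u)^2\ge\frac{T_j}{d^2}+\frac{\rho^2T_j^2}{2(d+2)^2}.$$

Put $t_j=ET_j/(N-j)^2$. By Jensen's inequality and the bound $(d+2)(d-1)\le9d^2/8$, we get $t_{j+1}\ge t_j+\rho_{j+1}^2t_j^2/3$. Since $t_0=1/N$, it follows that
$$t_b\ge \frac1N+\frac1{3N^2}\sum_j\rho_j^2.$$
The rows $x_{b+1},\dots,x_a$ are independent of the others, so $E\operatorname{tr}(P_a^\perp Q_b^\perp)=(N-a)(N-b)t_b$. The lemma now follows from the identity
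$$V_{ab}-\frac{ab}N=\operatorname{tr}(P_a^\perp Q_b^\perp)-\frac{(N-a)(N-b)}N. \tag{4.2}$$
$\square$

The following monotonicity is known. It is a case of a conjecture of Perlman and Olkin [21], for which see Matsuda [17].

We recall how it follows from the real form of Śniady's comparison theorem ([25]; [1, Theorem 1.15]). That theorem says the following. If the ordered singular values of a real matrix $M_1$ are at most those of a matrix $M_2$ of the same size, then standard normal matrices $G_1,G_2$ can be coupled so that the same holds for $M_1+G_1$ and $M_2+G_2$. The assumption of distinct singular values in [1] is removed by taking weak limits.

**Lemma 4.5.** *$V_{ab}$ is stochastically nondecreasing in each $\rho_j$.*

*Proof.* Divide $y_j$ by $\sqrt{1-\rho_j^2}$ and condition on $X$. Use an orthonormal basis of $\mathbb R^N$ whose first $a$ vectors span the range of $P_a$. The first $b$ rows of $Y$ become $(M+G,\tilde G)$, where $G$ and $\tilde G$ are independent standard normal matrices. The $j$-th row of $M$ represents $\rho_j(1-\rho_j^2)^{-1/2}x_j$, so $M'M$ increases with each $\rho_j$.

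Put $S=(M+G)(M+G)'$ and $\tilde S=\tilde G\tilde G'$. Then $V_{ab}=b-\operatorname{tr}\{\tilde S(S+\tilde S)^{-1}\}$, which increases with $S$. The law of $\tilde S$ is orthogonally invariant, so we may replace $S$ by the diagonal matrix of its ordered eigenvalues. The comparison theorem now applies. $\square$

**Lemma 4.6.** *Suppose that $\rho_h\ge\rho>0$ for some $1\le h\le\min\{a,b,N/2\}$, and put*
$$K=h\rho^2\sqrt{(N-a)(N-b)/(ab)}.$$
*The test that rejects when $V_{ab}>ab/N+\sigma_{ab}\sqrt{2/\alpha}$ has level $\alpha$ and power at least $1-C_\alpha/K$.*

*Proof.* The level follows from (4.1). We may assume that $K$ exceeds a large constant depending on $\alpha$. Since $K\le N\rho^2$, $N$ is then large too. By Lemma 4.5 we may also assume that $\rho_1=\dots=\rho_h=\rho$ and that the other $\rho_j$ vanish.

Put $M=N-h\ge N/2$, $\kappa_1=(N-a)/M$ and $\kappa_2=(N-b)/M$. Write
$$P_a^\perp=\kappa_1P_h^\perp+A,\qquad Q_b^\perp=\kappa_2Q_h^\perp+B.$$
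Given the first $h$ pairs of rows, $A$ and $B$ are independent and traceless, and their laws are orthogonally invariant on the ranges of $P_h^\perp$ and $Q_h^\perp$. Also $\|A\|^2=M\kappa_1(1-\kappa_1)$ and $\|B\|^2=M\kappa_2(1-\kappa_2)$. By (4.2),
$$V_{ab}-\frac{ab}N=\kappa_1\kappa_2\Big(V_{hh}-\frac{h^2}N\Big)+Z,\qquad Z=\langle A,B\rangle-\kappa_2\langle A,Q_h\rangle-\kappa_1\langle B,P_h\rangle. \tag{4.3}$$

Lemma 4.2(b) gives $E\langle A,F\rangle^2\le2\kappa_1(1-\kappa_1)\|F\|^2/M$ for every fixed symmetric $F$. Moreover,
$$\kappa_1(1-\kappa_1)\le\frac{2a(N-a)}{N^2},\qquad \frac{\kappa_1^2h}M\le\frac{4a(N-a)}{N^2}.$$
The same bounds hold for $B,\kappa_2,b$. The three terms of $Z$ are orthogonal, so
$$EZ^2\le(8+16+16)\sigma_{ab}^2. \tag{4.4}$$

We next bound the variance of $V_{hh}$. Let $X_h$ consist of the first $h$ rows of $X$, and let $\lambda$ be the smallest eigenvalue of $X_hX_h'$. The gradient of $V_{hh}$ in $X_h$ is $2(X_hX_h')^{-1}X_hQ_hP_h^\perp$, and its squared norm is at most $4V_{hh}/\lambda$. The joint covariance of the entries is at most $2\mathbf I$. By symmetry and the Gaussian Poincaré inequality, $\operatorname{Var}V_{hh}\le16E(V_{hh}/\lambda)$.

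We have $P(\lambda<N/16)\le e^{-N/C}$ by [6, Theorem II.13], and
$$E\lambda^{-2}\le E\operatorname{tr}\{(X_hX_h')^{-2}\}=\frac{h(N-1)}{M(M-1)(M-3)}\le C.$$
Since $V_{hh}\le h$ and $EV_{hh}\ge h^2/N$, it follows that $\operatorname{Var}V_{hh}\le C\,EV_{hh}/N$.

Put $\Delta=EV_{hh}-h^2/N$. Lemma 4.4 gives $\Delta\ge h\rho^2/12$ and $\kappa_1\kappa_2\Delta\ge K\sigma_{ab}/3$. By Chebyshev's inequality,
$$P\Big(V_{hh}-\frac{h^2}N<\frac\Delta2\Big)\le \frac{C(h^2/N+\Delta)}{N\Delta^2}\le\frac C{N\rho^2}\le\frac CK .$$
Outside this event, (4.3) shows that acceptance requires $Z\le-\sigma_{ab}(K/6-\sqrt{2/\alpha})$. By (4.4) this has probability at most $C/K^2$. $\square$

The last two lemmas serve Theorem 2.3, and in them $q_i/N\to c_i\in(0,\infty)$. For $a\le N-1$ put
$$F_a=(N-a)P_{a-1}^\perp-(N-a+1)P_a^\perp,\qquad w_a=(N-a)(N-a+1).$$
For $a\ge N$ put $F_a=0$ and $w_a=0$. Define $G_b$ in the same way from the $Q_b$. In the Gram–Schmidt basis of the rows of $X$, the matrix $F_a$ is diagonal. Its entries are $0$ before position $a$, $N-a$ at position $a$, and $-1$ after it. Hence the $F_a$ are traceless and mutually orthogonal, and $\|F_a\|^2=w_a$.

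Call a sequence of arrays $(v_{ab})$ *admissible* if each is a sum of a fixed number of products $f(a)g(b)$, with $f$ and $g$ bounded uniformly in $n$. Define
$$S(v)=\frac1{2N^2}\sum_{a,b}v_{ab}\langle x_ax_a'-\mathbf I,\ y_by_b'-\mathbf I\rangle,\qquad T(v)=\frac1{2N^2}\sum_{a,b}v_{ab}\langle F_a,G_b\rangle .$$

**Lemma 4.7.** *Under $\mathbb P_0$ the following hold for admissible arrays.*

(a) *$S(v)$ and $T(v)$ are centered, $\operatorname{Var}S(v)=\frac{N+1}{2N^3}\sum_{a,b} v_{ab}^2$, and*
$$\operatorname{Cov}\big(T(v),S(\tilde v)\big)=\operatorname{Cov}\big(T(v),T(\tilde v)\big)=\frac{\sum_{a,b} v_{ab}\tilde v_{ab}w_aw_b}{2N^4(N-1)(N+2)} .$$

(b) *Every fixed linear combination $Z$ of such statistics satisfies $Ee^{\mathrm iZ}-e^{-\operatorname{Var}Z/2}\to0$.*

(c) *Let $Z=S(v)-T(v)$. There is a $\sigma$-field $\mathcal F$, for which all $P_a$ and $Q_b$ are measurable, such that $E(e^{\mathrm itZ}\mid\mathcal F)-e^{-t^2\operatorname{Var}Z/2}\to0$ in $L^2$ for every $t$.*

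*Proof.* By the Bartlett decomposition, $X=L_1U_1$ and $Y=L_2U_2$, where the four factors are independent and $U_1,U_2$ are Haar distributed on $O(N)$. If $q_i<N$, we complete the Gram–Schmidt basis with auxiliary normal rows.

The entries of $L_1$ are independent. For $a\le N$, its row $\ell_a'$ consists of $a-1$ standard normal variables, then a $\chi_{N-a+1}$ variable, then zeros. Later rows are standard normal. The same holds for $L_2$.

Put $\mathcal F=\sigma(U_1,U_2)$. Then $E(x_ax_a'-\mathbf I\mid\mathcal F)=F_a$, and therefore $T(v)=E(S(v)\mid\mathcal F)$. The inner products in $S(v)$ are orthogonal, each with variance $2N(N+1)$. Together with Lemma 4.2(b), this proves (a).

Let $\tilde S(v)$ be obtained from $S(v)$ by replacing $L_1,L_2$ with independent copies. We prove (b) with the statistics $\tilde S(v)$ also allowed in $Z$. With $H=U_1U_2'$ we can write
$$Z=\sum_l\langle A_l,HB_lH'\rangle,$$
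with a fixed number of terms. Each $A_l$ is of the form $N^{-1}\sum_af(a)(\ell_a\ell_a'-\mathbf I)$ with $f$ bounded, or is the same expression in the copy of $L_1$, or is its expectation. The $B_l$ are built in the same way from $L_2$.

Let $\Lambda$ be the largest operator norm among the $A_l$ and $B_l$. Since $\|L_1\|_{op}=\|X\|_{op}$, all moments of $\Lambda$ are bounded. The $|\ell_a|^2$ are independent $\chi^2_N$ variables, so $E(\operatorname{tr}A_l)^2=O(1)$, and likewise for $B_l$.

Condition on all $A_l,B_l$ and on $\det H$, absorbing a reflection into the $B_l$ if $\det H=-1$. The conditional mean of $Z$ is $N^{-1}\sum_l\operatorname{tr}A_l\operatorname{tr}B_l$, which tends to $0$ in $L^2$. Writing $A^\circ$ for the traceless part of $A$, the conditional variance is
$$\upsilon=\frac{2}{(N-1)(N+2)}\sum_{l,j}\langle A_l^\circ,A_j^\circ\rangle\langle B_l^\circ,B_j^\circ\rangle .$$
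Lemma 4.2(d) applies with Lipschitz constant $C\Lambda^4\sqrt N$. So the conditional characteristic function at $1$ of the centered variable is $e^{-\upsilon/2}+O(\Lambda^4/N)$.

The entries of $L_1$ and its copy are 1-Lipschitz functions of disjoint sets of independent standard normal variables. The gradient of $N^{-1}\langle A_l^\circ,A_j^\circ\rangle$ in $L_1$ has norm at most $CN^{-3/2}\Lambda\|L_1\|_{op}$, and similarly for the copy. By the Gaussian Poincaré inequality, this normalized inner product has variance $O(N^{-2})$. The same holds for the $B_l$. Hence $\upsilon-E\upsilon\to0$ in probability. Since $\operatorname{Var}Z=E\upsilon+o(1)$, part (b) follows.

For (c), put $\tilde Z=\tilde S(v)-T(v)$. Given $\mathcal F$, the variables $Z$ and $\tilde Z$ are independent, identically distributed and centered. By the extended form of (b),
$$E\big|E(e^{\mathrm itZ}\mid\mathcal F)\big|^2=Ee^{\mathrm it(Z-\tilde Z)}=e^{-t^2\operatorname{Var}Z}+o(1),$$
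while $Ee^{\mathrm itZ}=e^{-t^2\operatorname{Var}Z/2}+o(1)$. These two relations give (c). $\square$

Fix finite partitions of $(0,c_1]$ into intervals $I$ and of $(0,c_2]$ into intervals $J$. Write $a\in I$ if $ac_1/q_1\in I$, and $b\in J$ if $bc_2/q_2\in J$. These groups of coordinates have sizes $n_I\sim N|I|$ and $n_J\sim N|J|$. Let $R_{IJ}$ be the corresponding blocks of a $q_1\times q_2$ matrix $R$. Let $O_1$ and $O_2$ be block diagonal, with independent blocks that are Haar distributed on $SO(n_I)$ and $SO(n_J)$.

**Lemma 4.8.** *Suppose that $\|R\|_{op}^2=O(1/N)$ and $\|R_{IJ}\|^2\to\theta\nu_{IJ}$. Let $\mathcal L$ be the likelihood ratio of the mixture $E\,\mathbb P_{O_1RO_2'}$ with respect to $\mathbb P_0$. Put*
$$v^\nu_{ab}=v^\nu_{IJ}=\frac{\theta\nu_{IJ}}{|I||J|}\quad(a\in I,\ b\in J),\qquad \sigma_\nu^2=\frac{\theta^2}2\sum_{I,J}\frac{\nu_{IJ}^2}{|I||J|}.$$
*Then $E_0\mathcal L^2=O(1)$, and $\mathcal L-\exp\{S(v^\nu)-\sigma_\nu^2/2\}\to0$ in $\mathbb P_0$-probability.*

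*Proof.* *Step 1: the second moment.* Put $A=RO_2R'$, so that $\|A\|_{op}=O(1/N)$ and $\|A\|^2=O(1/N)$. By Lemma 4.3 and the invariance of Haar measure,
$$E_0\mathcal L^2=E|\mathbf I-AO_1'|^{-N}=E\exp\Big\{N\operatorname{tr}(AO_1')+\frac N2\operatorname{tr}(AO_1'AO_1')+O(1/N)\Big\}.$$
The second term in the exponent is bounded. Given $O_2$, it has mean $\frac N2\sum_I\|A_{II}\|^2/n_I=O(1/N)$ and Lipschitz constant $O(N^{-1/2})$. By Lemma 4.2(c) it tends to zero in probability.

Given $O_2$, the first term is a sum over $I$ of independent centered variables with variances $N^2\|A_{II}\|^2/n_I$. Lemma 4.2(d) applies to each of them with Lipschitz constant $O(\sqrt N)$. Furthermore,
$$NE\|A_{II}\|^2=N\sum_J\frac{\|R_{IJ}\|^4}{n_J}\to\theta^2\sum_J\frac{\nu_{IJ}^2}{|J|},$$
and $N\|A_{II}\|^2$ has Lipschitz constant $O(N^{-1/2})$ in $O_2$. Thus $N\operatorname{tr}(AO_1')$ converges in law to a centered normal variable with variance $2\sigma_\nu^2$. Lemma 4.2(c) also gives $E\exp\{2N\operatorname{tr}(AO_1')\}=O(1)$. By uniform integrability,
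$$E_0\mathcal L^2\to e^{\sigma_\nu^2}. \tag{4.5}$$

*Step 2: the law of $S=S(v^\nu)$.* Under $\mathbb P_0$, Lemma 4.7 shows that $S$ is asymptotically normal with mean $0$ and variance $\sigma_\nu^2$. Since $S$ is unchanged by the block rotations, its law under the mixture is its law under $\mathbb P_R$.

Under $\mathbb P_R$ write $X=\Gamma G+RY$, where $\Gamma=(\mathbf I-RR')^{1/2}$ and $G$ is standard normal and independent of $Y$. Let $\Pi_I,\Pi_J$ be the coordinate projections, and put
$$B_I=N^{-2}\sum_Jv^\nu_{IJ}(Y'\Pi_JY-n_J\mathbf I).$$
Both $\|B_I\|_{op}$ and $\operatorname{tr}B_I$ are $O_P(1/N)$. The difference $2S(X,Y)-2S(G,Y)$ is the sum over $I$ of
$$\operatorname{tr}\{(\Gamma\Pi_I\Gamma-\Pi_I)GB_IG'\}+2\operatorname{tr}(\Pi_I\Gamma GB_IY'R')+\operatorname{tr}(R'\Pi_IR\,YB_IY').$$

We have $\|\Gamma\Pi_I\Gamma-\Pi_I\|_{op}=O(1/N)$. So, given $Y$, the first term has mean $O_P(1/N)$ and variance $O_P(N^{-2})$. The second has conditional mean $0$ and conditional variance $O_P(1/N)$.

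For the third, the Wishart matrix $W=YY'$ satisfies $E(W\Pi_JW-n_JW)=N(N+1)\Pi_J$. The third term therefore has mean $(1+1/N)\sum_Jv^\nu_{IJ}\|R_{IJ}\|^2$. Its gradient in $Y$ has norm at most $CN^{-5/2}(\|Y\|_{op}^3+N\|Y\|_{op})$, so its variance is $O(N^{-2})$.

Summing over $I$ gives $S(X,Y)-S(G,Y)\to\sigma_\nu^2$ in probability. Under the mixture, $S$ is thus asymptotically normal with mean and variance both equal to $\sigma_\nu^2$.

*Step 3: conclusion.* Let $g(x)=e^{x-\sigma_\nu^2/2}$ and $g_M=\min(g,M)$, and let $\zeta$ be centered normal with variance $\sigma_\nu^2$. By (4.5) and Step 2,
$$E_0\{\mathcal L-g_M(S)\}^2\to E\{g(\zeta)-g_M(\zeta)\}^2 .$$
The right side tends to zero as $M\to\infty$. Since $S$ is tight, the lemma follows. $\square$

## 5 Proofs of the main results

*Proof of Theorem 2.1.* Suppose that (2.2) holds, and complete each $B_i$ to a nonsingular matrix. This gives a member of $[\Sigma]$ under which the first $m_i$ coordinates of the $k$ sub-vectors are mutually independent. A flag test uses only these coordinates, so a flag test of level $\alpha$ has power at most $\alpha$ there. Lemma 4.1 gives $\beta([\Sigma])=\alpha$.

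Suppose that (2.2) has no solution. Given $B_1,\dots,B_k$ of ranks $m_1,\dots,m_k$, sum the squared canonical correlations over all pairs of transformed sub-vectors. This is a positive continuous function of the row spaces of the $B_i$. These range over a compact product of Grassmannians, so the sum is always at least some $\delta>0$.

Let $V^{ij}$ be Pillai's trace between the first $m_i$ coordinates of sub-vector $i$ and the first $m_j$ coordinates of sub-vector $j$. These statistics are bounded, so for small $\varepsilon>0$,
$$\phi=\alpha+\varepsilon\sum_{i<j}\big(V^{ij}-m_im_j/N\big)$$
is a test. It has size $\alpha$ by (4.1). By Lemma 4.4 its power is at least $\alpha+\varepsilon\delta/(3N^2)$ throughout $[\Sigma]$.

Finally let $k=2$. We have
$$\operatorname{rank}(B_1\Sigma_{12}B_2')\ge\operatorname{rank}\Sigma_{12}-(q_1-m_1)-(q_2-m_2),$$
so (2.3) rules out (2.2). If (2.3) fails, pass to canonical coordinates. Delete $q_i-m_i$ coordinates from sub-vector $i$ in such a way that every correlated pair loses a member. The remaining coordinates satisfy (2.2). $\square$

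*Proof of Theorem 2.2.* Put $d_i=N-m_i+s$, so that $d_i\le N$. The middle inequality in (2.5) is trivial.

*The first inequality.* Let $j=\lfloor s/3\rfloor$, $a=m_1-j$, $b=m_2-j$ and $h=\lceil s/3\rceil$. By the interlacing of singular values, deleting one coordinate lowers the number of canonical correlations that are at least $\rho$ by at most one. On $\Theta^+(r,\rho)$ the retained coordinates therefore have at least $s-2j\ge h$ such correlations.

We also have $h\le(N+1)/3\le N/2$, $N-a\ge d_1/3$ and $N-b\ge d_2/3$. Thus Lemma 4.6 applies with $K\ge\rho^2/(9\rho_*^2)$.

*The last inequality.* The idea is to place the dependence in the coordinates about which a flag test sees least. Put $g_i=\min(m_i,d_i)$ and $e_i=N-m_i+g_i$. Then
$$s\le g_i\le e_i\le2d_i,\qquad g_i\ge m_id_i/N. \tag{5.1}$$
By symmetry assume $g_1\le g_2$. Call the coordinates $m_i-g_i+1,\dots,m_i$ of sub-vector $i$ *active*.

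Build a $q_1\times q_2$ matrix with $r$ entries equal to $\rho$, in distinct rows and columns, and zeros elsewhere:

- Put $s$ entries on the leading diagonal of the active $g_1\times g_2$ block.
- Give each of the last $q_1-m_1$ rows an entry in an unused column among the first $m_2$.
- Give each of the last $q_2-m_2$ columns an entry in an unused row among the first $m_1$.

There is enough room, because $m_2-s=(q_1-m_1)+(q_2-r)$, and symmetrically for $m_1-s$.

Now rotate the active rows and the active columns by independent Haar matrices from $O(g_1)$ and $O(g_2)$. The resulting random matrix $R$ defines a prior on $\Theta(r,\rho)$. The leading $m_1\times m_2$ corner of $R$ vanishes outside the active block, which we call $R_0$.

Condition on the first $m_1-g_1$ rows of $X$ and the first $m_2-g_2$ rows of $Y$. Their law is the same under $\mathbb P_0$ and under every $\mathbb P_R$ in the prior, and they are independent of the active rows. Let the columns of the $N\times e_i$ matrices $E_1,E_2$ be orthonormal bases of the orthogonal complements of their two spans. The matrix $B=E_1'E_2$ has, in law, the singular values of an $e_1\times e_2$ corner of a Haar matrix from $O(N)$.

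A flag test depends on the active rows only through $X_{\rm act}E_1$ and $Y_{\rm act}E_2$. These are standard normal matrices with cross-covariance $R_0\otimes B$. Let $\chi^2$ be the conditional chi-square divergence of their mixture law from their null law.

Put $\tau_l=\operatorname{tr}\{(BB')^l\}$, and let $\tilde R_0$ be an independent copy of $R_0$. By Lemma 4.3,
$$1+\chi^2=E\,|\mathbf I-R_0\tilde R_0'\otimes BB'|^{-1}=E\exp\Big[\sum_{l\ge1}\frac{\rho^{2l}\tau_l}{l}\operatorname{tr}\{(H_1H_2)^l\}\Big].$$
Here $H_1,H_2$ are the $s\times s$ corners of independent Haar matrices from $O(g_1)$ and $O(g_2)$, and $B$ is held fixed.

For $l\ge2$ we have $\tau_l\le\tau_2$ and $|\operatorname{tr}\{(H_1H_2)^l\}|\le\|H_2\|^2$. Insert these bounds and apply Lemma 4.2(a), first to $H_1$ and then to $H_2$. With
$$t=\frac{3\rho^4\tau_1^2}{2g_1}+\frac{\rho^4\tau_2}{2(1-\rho^2)},\qquad\zeta=\frac{6ts^2}{g_2},$$
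we obtain, when $\zeta\le1/2$,
$$1+\chi^2\le Ee^{t\|H_2\|^2}\le(1-\zeta/s^2)^{-s^2/2}\le(1-\zeta)^{-1/2}\le1+\zeta .$$
So the conditional total variation distance is at most $\sqrt{2\zeta}$. This bound is trivially true when $\zeta>1/2$.

It remains to average over $B$. Both $\tau_1^2$ and $\tau_2$ are convex functions of $B$. Lemma 4.2(a) and the inequality $g_1\le\min(e_1,e_2)$ give
$$E\tau_1^2\le\frac{27(e_1e_2)^2}{N^2},\qquad E\tau_2\le\frac{9e_1e_2(e_1+e_2+1)}{N^2}\le\frac{27(e_1e_2)^2}{N^2g_1}.$$
By (5.1),
$$E\zeta\le\frac{324\,\rho^4s^2(e_1e_2)^2}{(1-\rho^2)N^2g_1g_2}\le\frac{5184\,\rho^4}{(1-\rho^2)\rho_*^4}.$$
The average power of a level $\alpha$ flag test under the prior is at most $\alpha+\sqrt{2E\zeta}$. Since $72\sqrt2<102$, Lemma 4.1 completes the proof. $\square$

*Proof of Theorem 2.3.* *Step 1: discretization.* Take partitions as in Lemma 4.8, with mesh at most $\eta$, such that $1$ is not an interior point of any interval. Let $\mathcal P$ be the polytope of arrays $\nu\ge0$ with
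$$\sum_J\nu_{IJ}\le|I|,\qquad\sum_I\nu_{IJ}\le|J|,\qquad\sum_{I,J}\nu_{IJ}=\gamma .$$
With the conventions $1/0=\infty$ and $1/\infty=0$, put
$$\omega_I^+=|I|^{-2}\int_Iw,\qquad\omega_I^-=\Big(\int_I\frac1w\Big)^{-1},\qquad\Psi^\pm(\nu)=\frac{\theta^2}2\sum_{I,J}\nu_{IJ}^2\,\omega_I^\pm\omega_J^\pm .$$
The Cauchy–Schwarz inequality on each cell gives $\min_{\mathcal P}\Psi^-\le\sigma_*^2$. Taking step functions in (2.6) gives $\sigma_*^2\le\min_{\mathcal P}\Psi^+$.

Direct integration shows that $\omega_I^+-\omega_I^-=|I|/3$ if $I\subset(0,1]$. Otherwise both numbers vanish. Also $\nu_{IJ}\omega_I^\pm\le1$ and $\nu_{IJ}\omega_J^\pm\le1$. Therefore $0\le\Psi^+-\Psi^-\le\theta^2\gamma\eta/3$ on $\mathcal P$, and both minima tend to $\sigma_*^2$ as $\eta\to0$.

*Step 2: a bound for all tests.* Let $\nu$ minimize $\Psi^+$. Choose $R$ with $r$ entries equal to $\rho$, in distinct rows and columns, and zeros elsewhere, so that $R_{IJ}$ contains $N\nu_{IJ}+o(N)$ of these entries. To do so, first place $\lfloor(1-\varepsilon_n)N\nu_{IJ}\rfloor$ entries in each block, with $\varepsilon_n\to0$ slowly. Then put the remaining $o(N)$ entries in unused rows and columns.

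Lemma 4.8 applies to $R$, and its mixture is supported on $\Theta(r,\rho)$. So the minimum power of a level $\alpha$ flag test $\phi_n$ is at most $E_0(\phi_n\mathcal L)$.

Write $S=S(v^\nu)$ and $T=T(v^\nu)$. By Lemma 4.7, every subsequence has a further subsequence along which $(\phi_n,T,S-T)$ converges in law under $\mathbb P_0$ to some $(\phi,T_\infty,Z_\infty)$. Here $T_\infty$ and $Z_\infty$ are centered normal, with variances $\Psi^+(\nu)$ and $\sigma_\nu^2-\Psi^+(\nu)$. By part (c) of that lemma, $Z_\infty$ is independent of $(\phi,T_\infty)$.

Lemma 4.8 and uniform integrability now give
$$E_0(\phi_n\mathcal L)\to E\big(\phi\,e^{T_\infty-\Psi^+(\nu)/2}\big)\le\Phi\big(\sqrt{\Psi^+(\nu)}-z_\alpha\big).$$
The inequality is the Neyman–Pearson lemma, since $E\phi\le\alpha$. By Lemma 4.1 and Step 1, $\limsup\beta(\Theta(r,\rho))\le\Phi(\sigma_*-z_\alpha)$.

*Step 3: a test that attains the bound.* Let $\nu^*$ minimize $\Psi^-$. If $\Psi^-(\nu^*)=0$, use the constant test. Otherwise put, for $a\in I$ and $b\in J$,
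$$v^*_{ab}=\theta\nu^*_{IJ}\,\omega_I^-\omega_J^-\,\frac{N^4}{w_aw_b},$$
with $v^*_{ab}=0$ when $\omega_I^-\omega_J^-=0$. This array is admissible for large $n$, because $\omega_I^->0$ only if the right endpoint of $I$ is less than $1$. Reject $H_0$ when $T^*=T(v^*)$ exceeds its null $(1-\alpha)$-quantile.

Since
$$\frac{F_a}{w_a}=\frac{P_{a-1}^\perp}{N-a+1}-\frac{P_a^\perp}{N-a},$$
the sums over $a\in I$ and $b\in J$ telescope. So $T^*$ is an affine function of the traces $V_{ab}$ at the endpoints of the groups. It is therefore unchanged by lower triangular transformations and by the block rotations. In particular, its null law is free of parameters, and it suffices to find its power under the laws $\mathbb P_R$.

Take any sequence of matrices $R$ with $r$ singular values equal to $\rho$ and the rest zero. Every row and column of $R$ has norm at most $\rho$, and $\|R\|^2=r\rho^2$. Along a subsequence, therefore, $\|R_{IJ}\|^2\to\theta\nu_{IJ}$ for some $\nu\in\mathcal P$. The law of $T^*$ under $\mathbb P_R$ equals its law under the mixture in Lemma 4.8.

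By Lemma 4.7, $T^*$ and $S(v^\nu)$ are jointly asymptotically normal under $\mathbb P_0$, with $\operatorname{Var}T^*\to\Psi^-(\nu^*)$ and
$$\operatorname{Cov}\big(T^*,S(v^\nu)\big)\to\frac{\theta^2}2\sum_{I,J}\nu^*_{IJ}\nu_{IJ}\,\omega_I^-\omega_J^-\ \ge\ \Psi^-(\nu^*).$$
The inequality is the first-order condition for a minimum over the convex set $\mathcal P$. By Le Cam's third lemma, the limiting power is at least $\Phi(\sqrt{\Psi^-(\nu^*)}-z_\alpha)$. The sequence $R$ was arbitrary, so letting $\eta\to0$ proves the first limit in (2.7).

*Step 4: invariant tests.* An invariant test $\phi_n$ has constant power on $\Theta(r,\rho)$. This power equals $E_0(\phi_n\mathcal L)$, where we use the partitions with a single interval. For these partitions $v^\nu$ depends on $(\theta,\gamma)$ only through $\theta\gamma$. By Lemma 4.8, two sequences of alternatives with the same $\theta\gamma$ have likelihood ratios that differ by $o(1)$ in $L^1(\mathbb P_0)$.

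We may thus apply Step 2 with $(\theta\gamma/\gamma',\gamma')$ in place of $(\theta,\gamma)$, for any small $\gamma'>0$. If $f$ is a bounded probability density on the rectangle, then $\gamma'f\in\mathcal V_{\gamma'}$ for small $\gamma'$. Hence
$$\limsup\beta_{\rm inv}\big(\Theta(r,\rho)\big)\le\Phi\Big(\theta\gamma\Big\{\tfrac12\iint f(x,y)^2w(x)w(y)\,dx\,dy\Big\}^{1/2}-z_\alpha\Big).$$
Take $f$ proportional to $1/\{(w(x)+\varepsilon)(w(y)+\varepsilon)\}$ and let $\varepsilon\to0$. Since $(\int_0^c1/w)^{-1}=(1-c)_+/c$, we get the bound $\Phi(\sigma_0-z_\alpha)$.

If $\max(c_1,c_2)\ge1$, the constant test attains this bound. Otherwise, Step 3 with single intervals gives Pillai's test on all coordinates, which is invariant and has $\Psi^-=\sigma_0^2$.

*Step 5: the two criteria.* Let $\max(c_1,c_2)<1$. The weight $w(x)w(y)$ is then bounded away from zero, so the infimum in (2.6) is attained on the closed convex set $\mathcal V_\gamma\cap L^2$. By the Cauchy–Schwarz inequality, $\sigma_*\ge\sigma_0$. Equality holds if and only if $\gamma f_1(x)f_2(y)$ belongs to $\mathcal V_\gamma$, where
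$$f_i(x)=\frac{1-c_i}{c_i(1-x)^2}.$$
Since $\sup f_i=1/\{c_i(1-c_i)\}$, this is the stated condition.

Let $\max(c_1,c_2)\ge1$ and put $\gamma_0=(c_1-1)_++(c_2-1)_+$. Every $v\in\mathcal V_\gamma$ has mass at least $\gamma-\gamma_0-2\varepsilon$ on the set $\{x,y\le1-\varepsilon\}$. By the Cauchy–Schwarz inequality, $\gamma>\gamma_0$ therefore implies $\sigma_*>0$.

If $\gamma\le\gamma_0$, then $s_+=o(n)$. For each $n$, either $s\le0$, or $\rho_*^2\ge\sqrt{m_1m_2}/(sN)$, which is of larger order than $1/n$. Theorems 2.1 and 2.2 then give $\beta(\Theta(r,\rho))\to\alpha$, so $\sigma_*=0$. $\square$

*Proof of Theorem 2.4.* Assume $q_1=q_{\max}$, and put $t=p-q_1$ and $d=n-q_1>t$. We have
$$-\log W_n=\mathcal D(\Sigma)+\sum_{i\ge2}\log\frac{|\mathbf A_{ii}|}{|\Sigma_{ii}|}-\log\frac{|\mathbf A|\,|\Sigma_{11}|}{|\mathbf A_{11}|\,|\Sigma|}.$$
For every $\Sigma$, each ratio on the right is distributed as a product of independent chi-square variables [20, Section 3.2]. The degrees of freedom are $n-q_i,\dots,n-1$ in the $i$-th term, and $d-t,\dots,d-1$ in the last term. So the mean of $-\log W_n$ exceeds its null mean by exactly $\mathcal D(\Sigma)$.

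Now $\operatorname{Var}\log\chi_j^2\le C/j$, and $q_i<n/2$ for $i\ge2$. Also $\sum_{j=d-t}^{d-1}1/j\le2t^2/d$, as one sees by treating $t\le d/2$ and $t>d/2$ separately. By Minkowski's inequality, the standard deviation of $\log W_n$ is at most $Ct/\sqrt d$ for every $\Sigma$. Chebyshev's inequality, applied under the null and under the alternative, gives the stated bound on the power. This proves sufficiency.

Conversely, suppose that $d$ does not tend to infinity. Pass to a subsequence along which $d$ and $t$ are constant and $t\le q_1$. Let $\Sigma$ be the identity, except that the last $t$ coordinates of the first sub-vector are paired with the $t$ coordinates outside it, each pair having correlation $\rho=\sqrt{1-e^{-\delta}}$. Then $\Sigma\in\Theta_\delta$.

Condition on the first $q_1-t$ rows of $X_1$, which are independent of all other rows. Let the columns of $E_1$ be an orthonormal basis of the orthogonal complement of their span, which has dimension $d-1+t$. Stack $X_2,\dots,X_k$ into a matrix $Y$.

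A flag test sees the last $t$ rows of $X_1$ only through their product with $E_1$. The entries of this product and those of $YE_1$ form $t(d-1+t)$ independent standard bivariate normal pairs. Their correlation is $\rho$ under $\Sigma$ and $0$ under the identity. The rest of $Y$ is independent of these pairs and has the same law in both cases.

By Lemma 4.1, $\beta(\Theta_\delta)$ is thus at most the Neyman–Pearson power at level $\alpha$ for two fixed, mutually absolutely continuous laws. This number is less than one and does not depend on $n$. $\square$
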